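# The second-order term of optimal anytime regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harvey, Liaw, Perkins and Randhawa showed that with two experts the regret can be kept below $\gamma\sqrt t/2$ at all times $t$, and that the constant $\gamma\approx1.3069$ cannot be reduced. We show that the bound itself can be reduced, and we determine by how much. We give an algorithm whose regret at every time $t\ge1$ is at most
$$\frac{\gamma\sqrt t}{2}\Big(1-\frac{\beta^2}{2(\ln t+O(1))^2}\Big),$$
where $\beta\approx0.9403$ is explicit and optimal. This follows from an exact criterion: a bound of this order is attainable if and only if an associated linear differential equation is non-oscillatory. The criterion also gives the optimal coefficient of every further iterated-logarithm term. If the unknown horizon is at most a known $T$, the optimal constant is $\frac\gamma2\big(1-(2\pi^2\beta^2+o(1))/\ln^2T\big)$. For any number of experts, the corresponding lower bounds hold with $\beta$ replaced by $1$.

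## 1 Introduction

In prediction with expert advice, an algorithm repeatedly distributes one unit of mass over $n$ experts, and an adversary charges each expert a cost in $[0,1]$. The algorithm pays the weighted average of these costs. Its *regret* is the amount by which its total cost exceeds that of the best expert.

For two experts and a known horizon $T$, Cover [6] found the minimax regret, which is asymptotic to $\sqrt{T/2\pi}$. In the *anytime setting* the horizon is not revealed, so the guarantee must hold at every time. Answering a question of Luo and Schapire [14], Harvey, Liaw, Perkins and Randhawa [11] proved that the best anytime guarantee of the form $c\sqrt t$ has $c=\gamma/2$, where $\gamma$ is a root of a confluent hypergeometric function.

An anytime guarantee is a function of $t$, and it need not be a multiple of $\sqrt t$. The lower bound of [11] does not exclude a saving of $o(\sqrt t)$. The algorithm of [11] saves only a constant, since its worst-case regret at time $t$ is $\gamma\sqrt t/2-O(1)$ (see Section 3.1). We ask which smaller functions can be guaranteed.

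**Results and techniques.** We show that the optimal guarantee for two experts is
$$\frac\gamma2\sqrt t-\Big(\frac{\gamma\beta^2}{4}+o(1)\Big)\frac{\sqrt t}{\ln^2t}\ \approx\ 0.653\sqrt t-0.289\,\frac{\sqrt t}{\ln^2 t}.$$
Our algorithm's guarantee is strictly smaller than $\gamma\sqrt t/2$ at every $t\geq1$. More generally, for regular functions $q(s)$ of order $s^{-2}$, the bound $\frac\gamma2\sqrt t\,(1-2\beta^2q(\ln t))$ is attainable exactly when $y''+qy=0$ is non-oscillatory. The proof lets the amplitude of the potential in [11] vary slowly with $\ln t$. This reduces both sides of the game to a Riccati equation.

A separate convexity argument applies to every $n$. It shows that no algorithm can always save a fraction $\lambda/\ln^2t$ of the optimal leading term when $\lambda>1/2$. For two experts the exact threshold is $\beta^2/2\approx0.442$.

**Application.** Davis [7] proved that a simple random walk satisfies $\mathrm E|S_\tau|\le\gamma\,\mathrm E\sqrt\tau$ at every stopping time, and that $\gamma$ is the best constant. We add a negative correction term to this inequality. We also find the second-order asymptotics of the best constant for stopping times bounded by $T$.

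**Related work.** The closest work is [11]. From it we take the hypergeometric potential, its truncation, the use of its discrete derivative, the concavity argument for fractional costs, and the inequality stated as Fact 2.7. Andoni and Panigrahy [2] had earlier used a truncated potential of the same kind for discounted regret. Related potentials have since been applied to quantile regret [12] and unconstrained learning [17]. For a known horizon, sharp results cover two [6, 9], three [1], four [3] and five [5] experts. We know of no previous result on the second-order dependence on $t$ of optimal anytime regret.

The oscillation theory we need is classical [10, 13], and pairing a slowly varying amplitude with a corrector is a standard device of asymptotic analysis. Our correction for bounded horizons has the same form as the Brunet–Derrida correction for fronts with a cutoff [4]. Section 5 builds a regularizer from the value function of a game, in the spirit of [8, 16], and uses it for dual averaging [15].

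## 2 Discussion of results and techniques

### 2.1 Formal problem statement

At each time $t\ge1$, a deterministic algorithm selects a probability vector $x_t\in\mathbb R^n$ as a function of the previous costs. An adversary who knows the algorithm selects $\ell_t\in[0,1]^n$. We write
$$\operatorname{Regret}(t)=\sum_{i\le t}\langle x_i,\ell_i\rangle-\min_j\sum_{i\le t}\ell_{i,j}.$$

A function $f$ is *attainable* if there are an algorithm and a time $t_0$ such that $\operatorname{Regret}(t)\le f(t)$ for all adversaries and all $t\ge t_0$. For $n\geq2$ experts, define
$$c_n=\inf\{c: c\sqrt t\text{ is attainable}\},\qquad V_n(T)=\inf_{\text{algorithms}}\ \sup_{\text{adversaries}}\ \max_{1\le t\le T}\frac{\operatorname{Regret}(t)}{\sqrt t}.$$
The results of [11] give $c_2=\gamma/2$ and $V_2(T)\le\gamma/2$. In general $c_n\ge c_2$, and multiplicative weights gives $c_n,V_n(T)\le\sqrt{\ln n}$.

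### 2.2 Statement of results

Let $M$ be Kummer's confluent hypergeometric function. For $a$ near $1/2$, let $\gamma(a)$ be the smallest positive root of $z\mapsto M(-a,\frac12,\frac{z^2}2)$. Our constants are
$$\gamma=\gamma(\tfrac12)\approx1.3069,\qquad\beta=-\gamma'(\tfrac12)\approx0.9403.$$

A $C^1$ function $q$, defined for large $s$, is *admissible* if it is positive, $q(s)=\Theta(s^{-2})$ and $q'(s)=O(s^{-3})$. The equation
$$y''+qy=0\tag{2.1}$$
is *non-oscillatory* if it has a solution that is positive for all large $s$. Otherwise it is *oscillatory*.

**Theorem 2.1** (Main result). Let $n=2$, let $q$ be admissible, and put
$$f_q(t)=\frac{\gamma\sqrt t}2\big(1-2\beta^2q(\ln t)\big).$$

1. If (2.1) is non-oscillatory, then $f_q$ is attainable. For some constant $\sigma$, the attaining algorithm also guarantees $\operatorname{Regret}(t)\le\frac{\gamma\sqrt t}2\big(1-2\beta^2q(\ln t+\sigma)\big)$ for all $t\ge1$.
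2. If (2.1) is oscillatory, then for every algorithm there is a sequence of cost vectors in $\{0,1\}^2$ on which $\operatorname{Regret}(t)>f_q(t)$ for infinitely many $t$.

Write $\Pi_1(t)=\ln t$, $\Pi_2(t)=\ln t\cdot\ln\ln t$, and so on. Theorem 2.1 and the classical Fact A.3 give the following.

**Corollary 2.2.** There are an absolute constant $\sigma\geq1$ and an algorithm for two experts with
$$\operatorname{Regret}(t)\le\frac{\gamma\sqrt t}{2}\Big(1-\frac{\beta^2}{2(\ln t+\sigma)^2}\Big)\qquad\text{for all }t\ge1.\tag{2.2}$$
For each $k\ge1$ and $\lambda>0$, the function
$$\frac{\gamma\sqrt t}2\bigg[1-\frac{\beta^2}2\Big(\sum_{j=1}^{k-1}\frac1{\Pi_j(t)^2}+\frac\lambda{\Pi_k(t)^2}\Big)\bigg]$$
is attainable if and only if $\lambda\le1$.

**Theorem 2.3** (Bounded horizon). As $T\to\infty$,
$$V_2(T)=\frac\gamma2\Big(1-\frac{2\pi^2\beta^2}{\ln^2T}+O\Big(\frac{\ln\ln T}{\ln^3T}\Big)\Big).$$

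**Theorem 2.4** (Any number of experts). Fix $n\ge2$. If $\lambda>1/2$, then $c_n\sqrt t\,(1-\lambda/\ln^2t)$ is not attainable. Moreover,
$$V_n(T)\ge c_n\Big(1-\frac{2\pi^2+o(1)}{\ln^2T}\Big).$$

We do not claim a matching algorithm when $n\ge3$.

To describe the algorithm, set
$$\kappa=\gamma e^{-\gamma^2/2},\qquad \varphi_a(z)=\kappa M(-a,\tfrac12,\tfrac{z^2}2),\qquad\varphi=\varphi_{1/2},\qquad\chi=\partial_a\varphi_a\big|_{a=1/2}.$$
Given a function $A(s)$, called the *amplitude*, define
$$G_s(z)=A(s)\varphi(z)+A'(s)\chi(z),\qquad P(t,g)=\sqrt t\,G_{\ln t}(g/\sqrt t).\tag{2.3}$$
When $A-1$ and $A'$ are small, there is a unique $z_s\in(1,2)$ with $G_s'(z_s)=-1$ (Section 3.1). Put $\zeta_t=z_{\ln t}\sqrt t$ and
$$\Phi(t,g)=\begin{cases}P(t,g)&|g|\le\zeta_t,\\ P(t,\zeta_t)+\zeta_t-|g|&|g|>\zeta_t.\end{cases}\tag{2.4}$$

> **Algorithm 1.** Set $g_0=0$. For $t=1,2,\dots$:
>
> 1. Compute $b_t=\frac12\big(\Phi(t,g_{t-1}+1)-\Phi(t,g_{t-1}-1)\big)$.
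> 2. Play $x_t=\big(\frac{1+b_t}2,\frac{1-b_t}2\big)$.
> 3. Observe $\ell_t$ and set $g_t=g_{t-1}+\ell_{t,1}-\ell_{t,2}$.

The amplitude $A\equiv1$ gives the algorithm of [11]. For every sufficiently large constant $\sigma$, the bound (2.2) is achieved by
$$A(s)=1-\frac{\beta\gamma}{s+\sigma}-\frac{2\beta\gamma}{(s+\sigma)^{3/2}}.\tag{2.5}$$

### 2.3 Techniques

This subsection is informal.

**Upper bound.** A constant amplitude $1+\delta$ raises the bound on $2\operatorname{Regret}(t)/\sqrt t$ by about $\delta^2/2\gamma$. An increasing amplitude lowers it by about $\beta\delta'$, through the corrector $\chi$. The algorithm can therefore gain by starting with an amplitude below $1$ and raising it slowly. With $\delta=-2\beta\gamma w$, the net change is $2\beta^2\gamma(w'+w^2)$. So attaining $f_q$ amounts to solving $w'+w^2+q=0$ for all large times, which is the Riccati form of (2.1).

**Lower bound.** The function $P$ nearly satisfies the discrete backward heat equation, so the adversary can use it too. If (2.1) oscillates, the Riccati equation drives the amplitude from a low value to a high value in finite time. During that time the adversary forces a violation of the bound. We perturb the Riccati equation by cubic terms, with opposite signs for the two players, to absorb the approximation errors. Lemma A.2 shows that such perturbations do not affect oscillation, which makes the criterion exact.

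### 2.4 Application

**Corollary 2.5.** Let $(S_t)$ be a simple random walk started at $0$. Every almost surely finite stopping time $\tau\ge1$ satisfies
$$\mathrm E|S_\tau|\le\gamma\,\mathrm E\Big[\sqrt\tau\Big(1-\frac{\beta^2}{2(\ln\tau+\sigma)^2}\Big)\Big].$$
The least $c$ such that $\mathrm E|S_\tau|\le c\,\mathrm E\sqrt\tau$ for all stopping times $\tau\le T$ equals $2V_2(T)$, so its asymptotics are given by Theorem 2.3.

*Proof.* We use (2.6) and Lemma 2.6 below. Run an algorithm on random costs with $g_t=S_t$. Then $W_t$ is a martingale, so $\mathrm E|S_\tau|=2\,\mathrm E\operatorname{Regret}(\tau)$ for bounded $\tau$. This gives $c\le2V_2(T)$, and it gives the first claim for bounded $\tau$. Fatou's lemma and monotone convergence remove the boundedness assumption.

For the reverse inequality, let
$$U(t,g)=\min_{0\le\tau\le T-t}\mathrm E\big[c\sqrt{t+\tau}-|g+S_\tau|\big].$$
This function is concave and 1-Lipschitz in $g$, and $U(0,0)\ge0$. Stopping at once shows that $U(t,g)\le c\sqrt t-|g|$. Taking one step and then stopping optimally shows that $\mathcal DU\ge0$. Lemma 2.6 with $\Phi=U$ therefore gives $2\operatorname{Regret}(t)\le c\sqrt t$ for all $t\le T$. ∎

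### 2.5 An expression for the regret

For $n=2$, put
$$d_t=\ell_{t,1}-\ell_{t,2},\qquad g_t=\sum_{i\le t}d_i,\qquad b_t=x_{t,1}-x_{t,2},\qquad W_t=\sum_{i\le t}b_id_i.$$
The algorithm's total cost exceeds the average of the experts' totals by $W_t/2$. The best expert's total is below that average by $|g_t|/2$. Hence
$$2\operatorname{Regret}(t)=W_t+|g_t|.\tag{2.6}$$
The discrete backward heat operator is
$$\mathcal D\Phi(t,g)=\tfrac12\big(\Phi(t,g+1)+\Phi(t,g-1)\big)-\Phi(t-1,g).$$

**Lemma 2.6.** Run Algorithm 1 with any function $\Phi$ that is concave and 1-Lipschitz in $g$. Then $|b_t|\le1$, and
$$W_t-\Phi(t,g_t)\le W_{t-1}-\Phi(t-1,g_{t-1})-\mathcal D\Phi(t,g_{t-1}),$$
with equality if $d_t=\pm1$.

*Proof.* The Lipschitz condition gives $|b_t|\le1$. Since $|d_t|\le1$, concavity gives
$$\Phi(t,g_t)\ge\tfrac12\big(\Phi(t,g_{t-1}+1)+\Phi(t,g_{t-1}-1)\big)+b_td_t,$$
with equality at $d_t=\pm1$. ∎

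### 2.6 Basic facts about $\varphi$ and $\chi$

Both functions are even and entire. Kummer's equation reads $\varphi_a''-z\varphi_a'+2a\varphi_a=0$. Writing $\mathcal Lu=u''-zu'+u$ and differentiating in $a$, we get
$$\mathcal L\varphi=0,\qquad\mathcal L\chi=-2\varphi,\qquad \varphi(0)=\kappa,\qquad\chi(0)=0.\tag{2.7}$$
Explicitly, $\varphi(z)=\kappa\big(e^{z^2/2}-z\int_0^ze^{u^2/2}du\big)$. Thus $\varphi'(z)=-\kappa\int_0^ze^{u^2/2}du$ and $\varphi''(z)=-\kappa e^{z^2/2}$. It follows that
$$\varphi(\gamma)=0,\qquad\varphi'(\gamma)=-1,\qquad\varphi''(\gamma)=-\gamma,\qquad\chi(\gamma)=-\beta,$$
where the last identity comes from differentiating $\varphi_a(\gamma(a))=0$. By (2.7), the derivative of $e^{-z^2/2}(\varphi\chi'-\varphi'\chi)$ is $-2e^{-z^2/2}\varphi^2$. Integrating gives
$$\beta=2e^{\gamma^2/2}\int_0^\gamma\varphi(z)^2e^{-z^2/2}\,dz>0.$$

**Fact 2.7** ([11], Lemma 3.10 of the arXiv version). For $u\in[0,1)$ and $z\in\mathbb R$,
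$$\varphi(z+u)+\varphi(z-u)\ge2\sqrt{1-u^2}\,\varphi\big(z/\sqrt{1-u^2}\big).$$

For $A\in\mathbb R$, let $h(A)$ be the maximum of $A\varphi(z)+z$ over $z\in[1,2]$, and let $\alpha(A)$ be the maximizer. We have $\alpha=2$ for $A\le1/|\varphi'(2)|$ and $\alpha=1$ for $A\ge1/|\varphi'(1)|$. In between, $A\varphi'(\alpha)=-1$. So $\alpha$ is Lipschitz, and it is smooth near $1$ with $\alpha(1)=\gamma$ and $\alpha'(1)=-1/\gamma$. The function $h$ is convex with $h'=\varphi(\alpha)$. Hence $h(1)=\gamma$, $h'(1)=0$ and $h''(1)=1/\gamma$.

Fix $\delta_*\ge2$ large enough that
$$\alpha(1+\delta_*)=1,\qquad(1+\delta_*)\varphi(1)\ge2+\max_{[0,1]}|\chi|,\tag{2.8}$$
and define
$$\Lambda(A,B)=h(A)+B\chi(\alpha(A)).$$
The preceding facts give an absolute constant $c>0$ such that, for $|\delta|\le\delta_*$,
$$\Lambda(1+\delta,B)=\gamma+\frac{\delta^2}{2\gamma}-\beta B+O(|\delta|^3+|\delta B|),\qquad h(1+\delta)\ge\gamma+c\delta^2.\tag{2.9}$$

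### 2.7 Slowly varying amplitudes

A *schedule* on an interval $J$ is a pair of functions $A\in C^2(J)$ and $\varepsilon\in C^1(J)$, with $\varepsilon>0$, such that
$$|A-1|\le\delta_*,\qquad|A''|+(A')^2\le\varepsilon\le1,\qquad|\varepsilon'|\le\varepsilon/4.$$
In formulas involving a time $t$, these functions are evaluated at $\ln t$. The last condition gives $\varepsilon(\ln i)\le(t/i)^{1/4}\varepsilon(\ln t)$ for $i\le t$. Therefore
$$\sum_{i\le t,\ \ln i\in J}\frac{\varepsilon(\ln i)}{\sqrt i}\le4\sqrt t\,\varepsilon(\ln t).\tag{2.10}$$

**Lemma 2.8.** Let $F(t,g)=\sqrt t\,\varphi(g/\sqrt t)$, and let $P$ be defined by (2.3) from a schedule on $J$. If $t\ge2$, $[\ln(t-1),\ln t]\subseteq J$ and $|g|\le2\sqrt t$, then
$$0\le\mathcal DF(t,g)=O(t^{-3/2}),\qquad\mathcal DP(t,g)=A\,\mathcal DF(t,g)+O\big(|A'|t^{-3/2}+\varepsilon t^{-1/2}\big).$$
The implied constants are absolute.

*Proof.* Fact 2.7 with $z=g/\sqrt t$ and $u=1/\sqrt t$ gives $\mathcal DF\ge0$.

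Let $Q(t,g)=\sqrt t\,\chi(g/\sqrt t)$. When $g/\sqrt t$ is bounded, the derivatives $\partial_t^2$ and $\partial_g^4$ of $F$ and $Q$ are $O(t^{-3/2})$. The operator $\partial_t+\frac12\partial_g^2$ maps $\sqrt t\,u(g/\sqrt t)$ to $(\mathcal Lu)(g/\sqrt t)/(2\sqrt t)$. Taylor's theorem and (2.7) thus give
$$\mathcal DF=O(t^{-3/2}),\qquad \mathcal DQ=-F/t+O(t^{-3/2}).$$
With $s=\ln t$ and $s^-=\ln(t-1)$, we have the identity
$$\mathcal DP=A(s)\mathcal DF+A'(s)\mathcal DQ+\big(A(s)-A(s^-)\big)F(t-1,g)+\big(A'(s)-A'(s^-)\big)Q(t-1,g).$$
On $[s^-,s]$ we have $|A''|\le2\varepsilon(s)$, so the fourth term is $O(\varepsilon t^{-1/2})$. Also,
$$A(s)-A(s^-)=\frac{A'(s)}t+O\Big(\frac{|A'(s)|+\varepsilon}{t^2}\Big),\qquad F(t-1,g)=F(t,g)+O(t^{-1/2}).$$
Hence the second and third terms cancel up to the stated error. ∎

Our schedules come from two perturbations of the Riccati equation. Given a positive function $q$ and a constant $K$, write $m=\sqrt{q+w^2}$ and consider
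$$w'=-m^2(1+Km),\tag{R+}$$
$$w'=-\frac{m^2}{1+Km}.\tag{R−}$$
In both cases we take $A=1-2\beta\gamma w$. Let $w_*=\delta_*/(2\beta\gamma)$. For $|w|\le w_*$, the expansion in (2.9) becomes
$$\Lambda(A,A')-\gamma(1-2\beta^2q)=2\beta^2\gamma\,(w'+m^2)+O(|w|^3+|ww'|).\tag{2.11}$$

**Lemma 2.9.** Fix $L,C_0,\eta>0$, and let $K$ be sufficiently large in terms of them. Let $q$ be positive and $C^1$ on an interval $J$, with $|q'|\le Lq^{3/2}$.

1. If $w$ solves (R+) with $m\le1/K$ on $J$, then there is a schedule $(A,\varepsilon)$ with $|A-1|,|A'|\le\eta$ and
$$\Lambda(A,A')+C_0\varepsilon\le\gamma(1-2\beta^2q).$$
2. If $w$ solves (R−) with $|w|\le w_*$ and $q\le K^{-2}$ on $J$, then there is a schedule $(A,\varepsilon)$ with
$$\min\{\Lambda(A,A'),2\}-C_0\varepsilon\ge\gamma(1-2\beta^2q)+q^{3/2}.$$

*Proof.* Implied constants in this proof do not depend on $K$. Write either equation as $w'=-\nu(m)$. In both cases $m\le w_*+1$, and
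$$\frac q2\le\nu(m)\le2m^2,\qquad\frac{\nu(m)}m\le\frac2K,\qquad1\le\frac{m\nu'(m)}{\nu(m)}\le3.$$
For (R−), the first inequality follows from $\nu(m)\ge\nu(\sqrt q)\ge q/2$.

Since $m'=(q'+2ww')/(2m)$, we get $|m'|\le Lq/2+\nu\le(L+1)\nu$. Hence $|w''|\le3(L+1)\nu^2/m$. Put $\varepsilon=C_L\nu^2/m$, where $C_L$ depends only on $L$ and is large enough that $|A''|+(A')^2\le\varepsilon$. Then
$$\frac{|\varepsilon'|}{\varepsilon}\le\frac{5|m'|}m=O(1/K),\qquad|A'|+\varepsilon=O(1/K),\qquad\varepsilon=O(m^3).$$
So $(A,\varepsilon)$ is a schedule for large $K$. The error term in (2.11) is also $O(m^3)$.

In case 1, $|A-1|=O(1/K)$ and $w'+m^2=-Km^3$. For large $K$, this term outweighs all the $O(m^3)$ terms.

In case 2, $w'+m^2=Km^3/(1+Km)$. Choose a small $m_0>0$ independent of $K$, and suppose that $K\ge2/m_0$.

- Where $m\le m_0$, we have $w'+m^2\ge m^3/(2m_0)$. If $m_0$ is small enough, (2.11) gives $\Lambda-C_0\varepsilon\ge\gamma(1-2\beta^2q)+m^3$, and $m^3\ge q^{3/2}$.
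- Where $m>m_0$, we have $|w|\ge m_0/2$. The second part of (2.9) gives $\Lambda-C_0\varepsilon\ge\gamma+c(\beta\gamma m_0)^2-O(1/K)\ge\gamma+K^{-3}$ for large $K$.

Finally, $2-C_0\varepsilon\ge\gamma+K^{-3}$ for large $K$, and $K^{-3}\ge q^{3/2}$. ∎

## 3 Upper bound

### 3.1 Analysis of Algorithm 1

**Proposition 3.1.** There are absolute constants $\eta,C_0>0$ with the following property. Let $(A,\varepsilon)$ be a schedule on $J=[0,s_1]$ or $J=[0,\infty)$, with $|A-1|,|A'|\le\eta$. Against every adversary, and for every $t$ with $\ln t\in J$, Algorithm 1 satisfies
$$2\operatorname{Regret}(t)\le\sqrt t\,\big(\Lambda(A,A')+C_0\varepsilon\big).$$

*Proof.* For small $\eta$, the function $G_s$ is close to $\varphi$ in $C^2[-3,3]$. Since $1<\gamma<2$, we may assume that

- $G_s$ is strictly concave on $[-3,3]$,
- $G_s'(1)>-1>G_s'(2)$, and
- $G_s\ge\varphi(1)/2>0$ on $[-1,1]$.

Thus $z_s$ is well defined. The function $\Phi(t,\cdot)$ is even, concave and 1-Lipschitz. It is formed from $P(t,\cdot)$ and two of its tangent lines, so $\Phi(t,g)\ge P(t,g)$ for $|g|\le3\sqrt t$.

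Let $t\ge2$ and $g\in\mathbb R$. Let $\bar g$ be the point of $[-\zeta_{t-1},\zeta_{t-1}]$ nearest to $g$. Then $|\bar g|\le2\sqrt t$, and
$$\Phi(t-1,g)=P(t-1,\bar g)-|g-\bar g|,\qquad\Phi(t,g\pm1)\ge P(t,\bar g\pm1)-|g-\bar g|.$$
Since $A\,\mathcal DF\ge0$, Lemma 2.8 gives an absolute constant $C$ with
$$\mathcal D\Phi(t,g)\ge\mathcal DP(t,\bar g)\ge-C\big(\eta t^{-3/2}+\varepsilon t^{-1/2}\big).$$
At time $1$ we have $b_1=0$ and $|g_1|\le1$, so $W_1-\Phi(1,g_1)\le-\varphi(1)/2$. By Lemma 2.6 and (2.10),
$$W_t-\Phi(t,g_t)\le-\frac{\varphi(1)}2+C\eta\sum_{i\ge2}i^{-3/2}+4C\varepsilon\sqrt t\le4C\varepsilon\sqrt t,\tag{3.1}$$
provided that $\eta$ is small enough.

By (2.4), $\Phi(t,g)+|g|\le\sqrt t\,(G_s(z_s)+z_s)$, where $s=\ln t$. We may assume that $A\ge1/2$, so the second derivative of $A\varphi(z)+z$ is at most $-\kappa/2$. Writing $\alpha=\alpha(A)$, we obtain
$$G_s(z_s)+z_s\le\Lambda(A,A')-\frac\kappa4(z_s-\alpha)^2+O\big(|A'|\,|z_s-\alpha|\big)\le\Lambda(A,A')+O\big((A')^2\big).$$
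As $(A')^2\le\varepsilon$, the proposition follows from (2.6) and (3.1). ∎

*Remark.* Take $A\equiv1$, and consider a path with $d_i=\pm1$ and $|g_{i-1}|+1\le\gamma\sqrt i$ for all $i\le t$. Lemmas 2.6 and 2.8 give $W_t=F(t,g_t)-O(1)$. Such a path can end within $O(1)$ of $\gamma\sqrt t$. So the algorithm of [11] has worst-case regret $\gamma\sqrt t/2-O(1)$, and (2.2) requires a different algorithm.

### 3.2 Choosing the amplitude

*Proof of Theorem 2.1(1).* By Fact A.1 and Lemma A.2, there are $\mu\in(2,3)$ and a function $\bar w$ such that, for large $s$,
$$0<\bar w\le1/s,\qquad\bar w'+\bar w^2+q\le-2s^{-\mu}.$$
The function $q_1=q+s^{-\mu}$ is admissible. Thus $|q_1'|\le Lq_1^{3/2}$ for some $L$ and all large $s$. Take $K$ from Lemma 2.9, using the constants of Proposition 3.1.

Put $\bar m=\sqrt{q_1+\bar w^2}=O(1/s)$. If $\sigma$ is large, then
$$\bar w'\le-\bar m^2-s^{-\mu}\le-\bar m^2(1+K\bar m)\qquad\text{for }s\ge\sigma.$$
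Let $w$ solve (R+) for $q_1$, with $w(\sigma)=\bar w(\sigma)$. This solution is decreasing, and comparison gives $w\ge\bar w>0$. Hence it exists on $[\sigma,\infty)$, where $m=O(1/\sigma)$. In particular, $m\le1/K$ if $\sigma$ is large.

Apply Lemma 2.9(1) and Proposition 3.1 to $q_1(\cdot+\sigma)$ and $w(\cdot+\sigma)$. This gives
$$\operatorname{Regret}(t)\le\frac{\gamma\sqrt t}2\big(1-2\beta^2q_1(\ln t+\sigma)\big)\qquad\text{for all }t\ge1.$$
The claimed bound for all $t$ follows from $q_1\ge q$. For large $s$ we also have
$$q_1(s+\sigma)\ge q(s)-O(s^{-3})+(s+\sigma)^{-\mu}\ge q(s),$$
so the same algorithm attains $f_q$. ∎

To verify the closed form (2.5), take $q=1/(4s^2)$ and $w=1/(2s)+s^{-3/2}$, and let $\varepsilon$ be a large multiple of $s^{-3}$. These define a schedule for large $s$. We have $w'+w^2+q=-\frac12s^{-5/2}+s^{-3}$, while the error in (2.11) is $O(s^{-3})$. After a large shift $\sigma$, Proposition 3.1 gives (2.2).

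*Proof of the upper bound in Theorem 2.3.* Take $K$ from Lemma 2.9 with $L=1$, and let $q\equiv\omega^2$ with $\omega\le1/(2K)$. Solve (R+) from $w(0)=1/(2K)$. We have $m\le1/K$ until $w$ reaches $-1/(2K)$. The time this takes is
$$\int_{-1/2K}^{1/2K}\frac{dw}{m^2(1+Km)}\ge\int_{-1/2K}^{1/2K}\Big(\frac1{\omega^2+w^2}-\frac K{\sqrt{\omega^2+w^2}}\Big)dw\ge\frac\pi\omega-C\ln\frac1\omega,$$
for an absolute constant $C$.

Choose $\pi/\omega=\ln T+2C\ln\ln T$. For large $T$, the time above is at least $\ln T$. Lemma 2.9(1) and Proposition 3.1 then give $V_2(T)\le\frac\gamma2(1-2\beta^2\omega^2)$, as required. ∎

## 4 Lower bound

### 4.1 An adversary guided by the potential

**Proposition 4.1.** There is an absolute constant $C_0$ with the following property. Let $(A,\varepsilon)$ be a schedule on $[s_0,s_1]$, where $s_0\ge0$, with $A(s_0)=1-\delta_*$ and $A(s_1)=1+\delta_*$. Put $t_0=\lceil e^{s_0}\rceil$ and $t_1=\lfloor e^{s_1}\rfloor$. Suppose that play against some algorithm has reached $g_{t_0}=0$ and $W_{t_0}\ge-\kappa\sqrt{t_0}$. Then the adversary can continue with cost vectors in $\{0,1\}^2$ so that, at some time $\tau\in(t_0,t_1]$,
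$$2\operatorname{Regret}(\tau)\ge\sqrt\tau\,\big(\min\{\Lambda(A,A'),2\}-C_0\varepsilon\big)-C_0.$$

*Proof.* Since $|A'|\le1$, we have $s_1-s_0\ge4$ and hence $t_1>t_0$. We also have $A(\ln t_0)\le-1+O(1/t_0)$. By (2.7), it follows that $W_{t_0}-P(t_0,0)\ge-O(1)$.

At a time $t>t_0$, consider the increment of $W_t-P(t,g_t)$. Its average over the two choices $d_t=\pm1$ is $-\mathcal DP(t,g_{t-1})$, whatever the algorithm plays. The adversary makes a choice for which the increment is at least this average.

Let $\tau$ be the first time in $(t_0,t_1]$ at which $|g_t|\ge\alpha(A(\ln t))\sqrt t$. If there is no such time, let $\tau=t_1$. For $t_0<t\le\tau$ we have $|g_{t-1}|\le2\sqrt t$. So Lemma 2.8, (2.10) and (2.6) give
$$2\operatorname{Regret}(\tau)\ge P(\tau,g_\tau)+|g_\tau|-O(1+\varepsilon\sqrt\tau).\tag{4.1}$$

Suppose first that the boundary is reached. The function $t\mapsto\alpha(A(\ln t))\sqrt t$ has bounded increments, because $\alpha$ is Lipschitz and $|A'|\le1$. Hence $|g_\tau|=\alpha(A)\sqrt\tau+O(1)$. Since $\partial_gP$ is bounded in this range,
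$$P(\tau,g_\tau)+|g_\tau|=\sqrt\tau\,\Lambda(A,A')+O(1).$$

Otherwise $\tau=t_1$ and $A(\ln\tau)=1+\delta_*+O(1/\tau)$. The first part of (2.8) gives $|g_\tau|\le\sqrt\tau+O(1)$. The second part then gives $P(\tau,g_\tau)\ge2\sqrt\tau-O(1)$.

In either case, (4.1) proves the claim. ∎

Now take $K$ from Lemma 2.9 with this constant $C_0$. Suppose that $q\le K^{-2}$ and $|q'|\le Lq^{3/2}$ on $[s_0,s_1]$, and that a solution of (R−) runs from $w(s_0)=w_*$ to $w(s_1)=-w_*$. From any position with $g_{t_0}=0$ and $W_{t_0}\ge-\kappa\sqrt{t_0}$, Lemma 2.9(2) and Proposition 4.1 let the adversary reach a time $\tau\in(e^{s_0},e^{s_1}]$ with
$$2\operatorname{Regret}(\tau)\ge\gamma\sqrt\tau\,\big(1-2\beta^2q(\ln\tau)\big)+\sqrt\tau\,q(\ln\tau)^{3/2}-C_0.\tag{4.2}$$

### 4.2 Exceeding the bound infinitely often

*Proof of Theorem 2.1(2).* Admissibility gives $|q'|\le Lq^{3/2}$ and $q\le K^{-2}$ for large $s$. For any large $s_0$, solve (R−) from $w(s_0)=w_*$. We claim that $w$ reaches $-w_*$ in finite time.

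Suppose not. Then $w$ decreases to a finite limit. The limit must be $0$, since otherwise $w'$ would eventually stay below a negative constant. Thus $w>0$ and $w'\le-w^2/(1+K(w_*+1))$, which gives $w=O(1/s)$. Therefore
$$w'+w^2+q\le Km^3=O(s^{-3}).$$
By Lemma A.2 and Fact A.1, equation (2.1) is non-oscillatory. This contradiction proves the claim.

The adversary plays in phases. In each phase it first returns the integer $g_t$ to $0$ using steps $d_t=\pm1$. It then chooses a large $s_0$ and plays zero cost vectors until time $t_0=\lceil e^{s_0}\rceil$. These rounds do not change $W_t$, so $W_{t_0}\ge-\kappa\sqrt{t_0}$ if $s_0$ is large enough. Finally, it forces (4.2).

Since $\sqrt t\,q(\ln t)^{3/2}\to\infty$, a large enough $s_0$ ensures that $\operatorname{Regret}(\tau)>f_q(\tau)$. Each phase is finite, so concatenating the phases gives the required sequence. ∎

### 4.3 Bounded horizons

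*Proof of the lower bound in Theorem 2.3.* Let $q\equiv\omega^2$ with $\omega$ small. The time that (R−) takes to go from $w_*$ to $-w_*$ is
$$\int_{-w_*}^{w_*}\Big(\frac1{\omega^2+w^2}+\frac K{\sqrt{\omega^2+w^2}}\Big)dw\le\frac\pi\omega+C\ln\frac1\omega.$$
Choose $\pi/\omega=\ln T-(C+8)\ln\ln T$ and $s_0=8\ln(1/\omega)$. Then $s_1\le\ln T$.

The adversary plays zero cost vectors until time $t_0$ and then forces (4.2). For large $T$ we have $\sqrt\tau\,\omega^3\ge1/\omega>C_0$. Hence $V_2(T)\ge\frac\gamma2(1-2\beta^2\omega^2)$, as required. ∎

## 5 A lower bound for any number of experts

We now prove Theorem 2.4. Any regret guarantee yields a family of convex functions on the simplex, one for each time. Averaging this family gives a single regularizer. If the guarantee were too strong, dual averaging with this regularizer would have a leading constant smaller than $c_n$.

Let $\Delta^\circ$ be the relative interior of the probability simplex, and let $H=\mathbf 1^\perp$. Write $\max r$ for the largest coordinate of a vector $r$. Implied constants in this section may depend on $n$.

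### 5.1 From a regularizer to an algorithm

**Lemma 5.1.** Let $\psi:\Delta^\circ\to[0,c]$ be smooth and convex. Suppose that
$$\psi(p)\,\nabla^2\psi(p)[\xi,\xi]\ge\langle\xi,v\rangle^2\qquad\text{for all }p\in\Delta^\circ,\ \xi\in H,\ v\in[0,1]^n.$$
Then $c_n\le c$.

*Proof.* Fix $\delta>0$ and add $\delta(\ln n+\sum_ip_i\ln p_i)$ to $\psi$. This preserves the displayed inequality and raises $c$ by at most $\delta\ln n$. It also makes the Hessian positive definite on $H$, and it ensures that
$$G(z)=\sup_p\big(\langle p,z\rangle-\psi(p)\big)$$
is attained at a unique point $p(z)\in\Delta^\circ$. Thus $G$ is smooth and convex, with $\nabla G=p(z)$.

For $v\in[0,1]^n$, put $\xi=\nabla^2G(z)v\in H$. Differentiating the optimality condition gives $\nabla^2\psi[\xi,\xi]=\langle\xi,v\rangle=\nabla^2G[v,v]$. The hypothesis therefore implies $\nabla^2G(z)[v,v]\le\psi(p(z))$, that is,
$$\nabla^2G(z)[v,v]\le\langle z,\nabla G(z)\rangle-G(z).\tag{5.1}$$

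Convolve $G$ with a smooth probability density supported in the ball of radius $\delta$, and subtract $\delta$. Call the result $G$ again. Its gradient is still a probability vector. Convolution changes (5.1) by at most $\delta$, so the subtraction restores that inequality. Now $G$ has bounded third derivatives, and $G(z)\ge\max z-c-O(\delta)$.

Let $r_0=0$ and $r_t=r_{t-1}+\langle x_t,\ell_t\rangle\mathbf 1-\ell_t$, so that $\operatorname{Regret}(t)=\max r_t$. Play $x_t=\nabla G(z)$, where $z=r_{t-1}/\sqrt t$. We have $\langle x_t,r_t-r_{t-1}\rangle=0$ and $\nabla^2G\,\mathbf 1=0$. So Taylor's theorem gives
$$\sqrt t\,G(r_t/\sqrt t)\le\sqrt t\,G(z)+\frac{\nabla^2G(z)[\ell_t,\ell_t]}{2\sqrt t}+O_\delta(1/t).$$
The function $u\mapsto uG(r_{t-1}/u)$ is convex for $u>0$. For $t\ge2$, its tangent at $u=\sqrt t$ and (5.1) give
$$\sqrt{t-1}\,G\big(r_{t-1}/\sqrt{t-1}\big)\ge\sqrt t\,G(z)+\big(\sqrt t-\sqrt{t-1}\big)\nabla^2G(z)[\ell_t,\ell_t].$$
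Since $\sqrt t-\sqrt{t-1}\ge1/(2\sqrt t)$, the quantity $\sqrt t\,G(r_t/\sqrt t)$ increases by at most $O_\delta(1/t)$ at time $t$. Hence $\operatorname{Regret}(t)\le(c+O(\delta))\sqrt t+O_\delta(1+\ln t)$. Let $\delta\to0$. ∎

### 5.2 From an algorithm to a family of regularizers

**Lemma 5.2.** Suppose that some algorithm guarantees $\operatorname{Regret}(t)\le f(t)$ for $T_0\le t\le T_1$. Let $\rho>0$, and put $\theta=n/\rho$ and $\Gamma=2e^\theta+\theta^2$. There are smooth convex functions $\Psi_t:\Delta^\circ\to[0,f(t)+2n\rho]$, for $T_0\le t\le T_1$, such that
$$\Gamma\,(\Psi_{t+1}-\Psi_t)\,\nabla^2\Psi_t[\xi,\xi]\ge\langle\xi,v\rangle^2\qquad\text{for }t<T_1,\ \xi\in H,\ v\in[0,1]^n.$$
In particular, $\Psi_{t+1}>\Psi_t$.

*Proof.* Define $U_{T_1}(r)=\max r-f(T_1)$ and, for $T_0\le t<T_1$,
$$U_t(r)=\max\Big\{\max r-f(t),\ \min_x\max_{\ell\in[0,1]^n}U_{t+1}\big(r+\langle x,\ell\rangle\mathbf 1-\ell\big)\Big\},$$
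where $x$ ranges over probability vectors. This is the minimax value of the largest excess of regret over $f$, starting from the regret vector $r$ at time $t$.

By induction, $U_t$ is convex and coordinatewise nondecreasing, and $U_t(r+u\mathbf 1)=U_t(r)+u$. For convexity, note that the expression being minimized is jointly convex in $(r,x)$. The choice $\ell=0$ shows that $U_t\ge U_{t+1}$. Running the given algorithm after $T_0$ zero cost vectors shows that $U_{T_0}(0)\le0$. Consequently,
$$\max r-f(t)\le U_t(r)\le\max r.$$
Averaging the choices $\ell=v$ and $\ell=\mathbf 1-v$ gives
$$U_{t+1}(r+v)+U_{t+1}(r-v)\le2U_t(r).\tag{5.2}$$

Let $k$ be the probability density proportional to $\prod_i\operatorname{sech}(r_i/\rho)$. It is log-concave, and $|\partial_v\ln k|\le\theta$ for $v\in[0,1]^n$. Thus $\partial_v^2k\le\theta^2k$. Put $\bar U_t=U_t*k$ and $E_t=\bar U_t-\bar U_{t+1}$. Since $E_t$ is the convolution of $k$ with a nonnegative function, we have $\partial_v^2E_t\le\theta^2E_t$.

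By convexity, $\partial_v^2U_{t+1}$ is a nonnegative measure. Its convolution with $k$ therefore satisfies $\partial_v^2\bar U_{t+1}(r+uv)\ge e^{-\theta}\partial_v^2\bar U_{t+1}(r)$ for $|u|\le1$. Convolving (5.2) with $k$ now gives
$$2E_t(r)\ge\int_{-1}^1(1-|u|)\,\partial_v^2\bar U_{t+1}(r+uv)\,du\ge e^{-\theta}\partial_v^2\bar U_{t+1}(r).$$
Since $\bar U_t=\bar U_{t+1}+E_t$, we conclude that
$$\partial_v^2\bar U_t\le\Gamma E_t.\tag{5.3}$$

Under $k$, each coordinate has mean $0$ and mean absolute value at most $2\rho$. So $\max r-f(t)\le\bar U_t(r)\le\max r+2n\rho$. For nonzero $\xi\in H$, the measure $\partial_\xi^2U_t$ is nonzero, because $U_t(r)-\max r$ is bounded. As $k>0$, the Hessian of $\bar U_t$ is positive definite on $H$.

Define
$$\Psi_t(p)=2n\rho+\max_{r\in H}\big(\langle p,r\rangle-\bar U_t(r)\big).$$
For $p\in\Delta^\circ$, the objective tends to $-\infty$ at infinity, so it has a unique maximizer $r$. The function $\Psi_t$ is smooth and convex, and its Hessian is the inverse of $\nabla^2\bar U_t(r)$ on $H$. The bounds on $\bar U_t$ give the stated range.

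Using this same $r$ in the definition of $\Psi_{t+1}(p)$ gives $\Psi_{t+1}(p)-\Psi_t(p)\ge E_t(r)$. Since $\nabla^2\bar U_t\,\mathbf 1=0$, the Cauchy–Schwarz inequality gives
$$\langle\xi,v\rangle^2\le\nabla^2\Psi_t(p)[\xi,\xi]\cdot\partial_v^2\bar U_t(r).$$
Together with (5.3), these two inequalities prove the lemma. ∎

### 5.3 Averaging over time

**Proposition 5.3.** In the setting of Lemma 5.2, let $T_0<T_1$ and $N_{T_0}>\dots>N_{T_1}>N_{T_1+1}=0$. Put $a_t=N_t-N_{t+1}$. Then
$$c_n\sum_{t=T_0}^{T_1-1}\sqrt{a_tN_{t+1}}\le\sqrt\Gamma\sum_{t=T_0}^{T_1}a_t\big(f(t)+2n\rho\big).$$

*Proof.* Let $Z$ be the sum on the left, and let $\psi=\sum_ta_t\Psi_t$. Summation by parts and Lemma 5.2 give
$$\psi\ge\sum_{t<T_1}N_{t+1}(\Psi_{t+1}-\Psi_t),\qquad\nabla^2\psi[\xi,\xi]\ge\frac{\langle\xi,v\rangle^2}\Gamma\sum_{t<T_1}\frac{a_t}{\Psi_{t+1}-\Psi_t}.$$
By Cauchy–Schwarz, $\psi\,\nabla^2\psi[\xi,\xi]\ge Z^2\langle\xi,v\rangle^2/\Gamma$. Apply Lemma 5.1 to $\sqrt\Gamma\,\psi/Z$. ∎

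*Proof of Theorem 2.4.* Fix $u_1>1$ and a smooth function $Y\ge0$ on $[1,u_1]$ that vanishes at both endpoints. For large $R$, define
$$y(s)=Y(s/R)+R^{-2/3},\qquad w=y'/y\qquad\text{on }[R,u_1R].$$
Then $w=O(R^{-1/3})$ and $w'=O(1)$. The function $N(t)=t^{-1/2}y(\ln t)^2$ satisfies
$$-N'(t)=\tfrac12t^{-3/2}y^2(1-4w)>0.$$

Let $T_0=\lceil e^R\rceil$ and $T_1=\lfloor e^{u_1R}\rfloor$. Suppose that some algorithm guarantees $f(t)=\sqrt t\,\hat f(\ln t)$ on $[T_0,T_1]$, where $\hat f$ and $\hat f'$ are bounded uniformly in $R$. Apply Proposition 5.3 with $N_t=N(t)$ for $T_0\le t\le T_1$, and with $\rho=e^{R/4}$.

Replacing the sums by integrals, replacing $\Gamma$ by $2$, and dropping the terms $2n\rho a_t$ cause errors that are exponentially small in $R$. The final term $a_{T_1}f(T_1)$ is $O(R^{-4/3})$. Substituting $s=\ln t$, we obtain
$$c_n\int y^2\sqrt{1-4w}\,ds\le\int y^2(1-4w)\hat f\,ds+o(1/R).$$
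Uniformly on the interval, $\sqrt{1-4w}=1-2w-(2+o(1))w^2$. Also $\int y^2w\,ds=0$, because $y$ has equal values at the two endpoints. Hence
$$\int y^2(1-4w)(c_n-\hat f)\,ds\le\frac{2c_n}R\int_1^{u_1}Y'(u)^2\,du+o(1/R).\tag{5.4}$$

Suppose that $c_n\sqrt t\,(1-\lambda/\ln^2t)$ is attainable. Take $\hat f(s)=c_n(1-\lambda/s^2)$ in (5.4), multiply by $R$, and let $R\to\infty$. This gives
$$\lambda\int_1^{u_1}\frac{Y^2}{u^2}\,du\le2\int_1^{u_1}(Y')^2\,du.$$
Choose $Y(u)=\sqrt u\,\sin(\omega\ln u)$ and $u_1=e^{\pi/\omega}$. Then $Y''=-(\frac14+\omega^2)Y/u^2$, so integration by parts gives $\lambda\le\frac12+2\omega^2$. Letting $\omega\to0$ proves the first assertion.

For the second assertion, take $\hat f\equiv V_n(T)+R^{-3}$, with $R=(\ln T)/u_1$ and $Y(u)=\sin\frac{\pi(u-1)}{u_1-1}$. Now (5.4) gives
$$\limsup_{T\to\infty}\ \big(c_n-V_n(T)\big)\ln^2T\le2\pi^2c_n\Big(\frac{u_1}{u_1-1}\Big)^2.$$
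Let $u_1\to\infty$. ∎

## A Facts about oscillation

Facts A.1 and A.3 are classical; see [10, Chapter XI] and [13].

**Fact A.1.** For continuous $q$, equation (2.1) is non-oscillatory if and only if some $C^1$ function $w$ satisfies $w'+w^2+q\le0$ for all large $s$.

*Proof.* If $y$ is a positive solution, take $w=y'/y$. Conversely, $y=\exp\int w$ is a positive solution of $y''+\tilde qy=0$, where $\tilde q=-w'-w^2\ge q$. Apply Sturm's comparison theorem. ∎

**Lemma A.2.** Let $q$ be admissible. Suppose that a $C^1$ function $w$ satisfies $w'+w^2+q\le Cs^{-3}$ for all large $s$. Then there are $\mu\in(2,3)$ and a $C^1$ function $\bar w$ such that, for all large $s$,
$$0<\bar w\le1/s,\qquad\bar w'+\bar w^2+q\le-2s^{-\mu}.$$

*Proof.* Choose $c\in(0,1)$ with $q\ge c/s^2$ for large $s$. Then $w'+w^2\le-c/(2s^2)$ for large $s$. If $w$ were nonpositive at such a point, it would tend to $-\infty$ in finite time. So $w>0$.

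The function $v=sw$ satisfies
$$sv'\le v-v^2-\frac c2\le1-v-\frac c2.$$
The right side is at most $-c/4$ whenever $v\ge1-c/4$. Hence $v\le1-c/4$ for all large $s$.

Put $\lambda=2-c/4$ and $\bar w=w+s^{-\lambda}$. For large $s$ we have $0<\bar w\le1/s$ and
$$\bar w'+\bar w^2+q\le Cs^{-3}+\Big(2-\frac c2-\lambda\Big)s^{-1-\lambda}+s^{-2\lambda}=-\Big(\frac c4+o(1)\Big)s^{-1-\lambda}.$$
Any $\mu\in(1+\lambda,3)$ now works. ∎

**Fact A.3.** For $k\ge1$ and $\lambda>0$, let
$$q_{k,\lambda}(s)=\frac14\Big(\sum_{j=1}^{k-1}\Pi_j(e^s)^{-2}+\lambda\,\Pi_k(e^s)^{-2}\Big).$$
This function is admissible, and $y''+q_{k,\lambda}y=0$ is non-oscillatory if and only if $\lambda\le1$.

*Proof.* Admissibility follows by differentiation. The substitution $y(s)=\sqrt s\,Y(\ln s)$ preserves eventual positivity. It turns the coefficient $q_{k,\lambda}$ into $q_{k-1,\lambda}$ when $k\ge2$, and it turns $q_{1,\lambda}$ into the constant $(\lambda-1)/4$. The claim follows by induction. ∎
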